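\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Qcal}{\mathcal{Q}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Strong Consistency of Clustering in Probabilistic Space\\ by Rounding of Prototypes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Nikulin and McLachlan that,
for clustering of probability vectors with Kullback-Leibler divergence, the minimal
empirical error converges almost surely to the minimal actual error. Rounding the
coordinates of a prototype upwards and normalising can increase the loss only slightly,
whatever the observation. This reduces the problem to finitely many codebooks, where
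the ordinary strong law of large numbers applies. The proof needs no condition on the
distribution, and gives convergence uniformly in the number of clusters.
\end{abstract}

\section{Introduction}

\textit{Prototype Based} clustering summarises a sample by $k$ points, chosen so that
the average loss between an observation and its nearest prototype is as small as
possible. It is natural to ask whether this smallest average approaches the
corresponding minimum for the underlying distribution.

Pollard \cite{Pol81} answered this question for $K$-means in $\mathbb{R}^m$. He first
confined the optimal empirical prototypes to a fixed ball, and then proved a uniform
strong law of large numbers (SLLN) on that ball.

Dhillon, Mallela and Kumar \cite{DMK03} studied clustering in the space $\Pcal^m$ of
probability vectors with Kullback-Leibler ($KL$) divergence. Here the loss is unbounded
as a prototype approaches the boundary. Nikulin and McLachlan \cite[Theorem~2]{NM10}
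(see also \cite{Nik15}) adapted both of Pollard's steps and obtained consistency for
distributions which give no mass to the boundary. The wider class of Bregman
divergences is treated in \cite{Fis10}, using compactification and semicontinuity,
and in \cite{BFL21}, where the consistency results concern trimmed clustering with
support in the interior of the domain.

The shortest general route known to us is Wald's compactness argument \cite{Wal49},
which may be applied to the lower semicontinuous $KL$ loss and does not need the
boundary condition either. One takes the infimum of the loss over a neighbourhood of
each codebook, checks measurability, shrinks the neighbourhoods using monotone
convergence, extracts a finite subcover, and applies the SLLN. This gives the lower
bound, and the upper bound is argued separately.

We replace everything that precedes the SLLN by one explicit rounding inequality, which
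does not involve the distribution and gives both bounds at once.
Section~\ref{sec:model} fixes the notation, Section~\ref{sec:general} contains the
reduction to finitely many codebooks, and Section~\ref{sec:prob} contains the inequality
and the theorem.

The ingredients are familiar. One-sided approximation by a finite class goes back to
\cite{Wal49}; see also \cite[Section~II.2]{Pol84}. Our rounding is Laplace's add-one
rule applied to the counts $\lfloor Nq_\ell \rfloor$, a standard kind of device for
logarithmic loss. Its range is a \textit{ratio cover} in the terminology of Compton
et al.\ \cite{CLMQZ26}, who use such covers for density estimation in $KL$ divergence.
Smoothing towards the uniform vector is suggested in \cite[Remark~3]{NM10}, where it
is applied to both arguments and defines a different loss. Our contribution is the
observation that rounding the prototypes alone proves the theorem for the original
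loss.

Since the convergence turns out to be uniform in $k$, it also applies when the number
of clusters is chosen from the data. We record this in Section~\ref{sec:reg}.

\section{Prototype Based Model} \label{sec:model}

Let $x_1, x_2, \ldots$ be independent observations with common distribution
$\mathbb{P}$ on $(\Xcal, \Acal)$, and let $\Lcal: \Xcal \times \Xcal \to [0, \infty]$
be a loss function, measurable in its first argument. A \textit{codebook} is a list
$\Qcal = (q(1), \ldots, q(k)) \in \Xcal^k$ of \textit{prototypes}, not necessarily
distinct. Its loss, actual error and empirical error are
\begin{equation*}
 \Lcal(x, \Qcal) := \min_{c} \Lcal(x, q(c)), \quad
 \Re[\Qcal] := \Eb\, \Lcal(x, \Qcal), \quad
 \Re_n[\Qcal] := \frac{1}{n} \sum_{t=1}^n \Lcal(x_t, \Qcal).
\end{equation*}
We denote the minimal errors by
\begin{equation*}
 V^{(k)} := \inf_{\Qcal \in \Xcal^k} \Re[\Qcal], \qquad
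 V_n^{(k)} := \inf_{\Qcal \in \Xcal^k} \Re_n[\Qcal],
\end{equation*}
and do not assume that the infima are attained.

Theorem~\ref{th:main} asserts that $V_n^{(k)} \to V^{(k)}$ almost surely (a.s.) for
$KL$ divergence. We reach it in two steps:
\begin{enumerate}
\item[(1)] Lemma~\ref{lem:finite} gives convergence whenever prototypes can be moved
 into a finite set at an arbitrarily small cost;
\item[(2)] Lemma~\ref{lem:round} shows how to move them in $\Pcal^m$.
\end{enumerate}

\section{General Reduction} \label{sec:general}

\textbf{Definition}. A map $q \mapsto \widehat{q}$ from $\Xcal$ onto a \textit{finite}
set $\Gamma \subset \Xcal$ is an \textit{$\varepsilon$-rounding} if
$\Lcal(\cdot, g)$ is bounded for every $g \in \Gamma$, and
\begin{equation} \label{eq:round}
 \Lcal(x, \widehat{q}\,) \leq \Lcal(x, q) + \varepsilon
 \qquad \forall x, q \in \Xcal.
\end{equation}

\begin{lemma} \label{lem:finite}
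Suppose that an $\varepsilon$-rounding exists for every $\varepsilon > 0$. Then
$\sup_{k} | V_n^{(k)} - V^{(k)} | \to 0$ a.s.\ as $n \to \infty$.
\end{lemma}
\textit{Proof:} By (\ref{eq:round}), rounding all prototypes of a codebook increases
its loss by at most $\varepsilon$ at every $x$. As $\Gamma \subset \Xcal$, it follows
that
\begin{equation} \label{eq:sandwich}
 V^{(k)} \leq \min_{\Qcal \in \Gamma^k} \Re[\Qcal] \leq V^{(k)} + \varepsilon, \qquad
 V_n^{(k)} \leq \min_{\Qcal \in \Gamma^k} \Re_n[\Qcal] \leq V_n^{(k)} + \varepsilon.
\end{equation}
All these quantities are finite, and $V_n^{(k)}$ is measurable as a uniform limit of
finite minima. Subtracting, we obtain
\begin{equation} \label{eq:key}
 | V_n^{(k)} - V^{(k)} | \leq \varepsilon +
 \max_{\Qcal \in \Gamma^k} | \Re_n[\Qcal] - \Re[\Qcal] |.
\end{equation}
The function $\Lcal(\cdot, \Qcal)$ depends only on the set of prototypes in $\Qcal$.
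So, for all $k$ together, the maxima in (\ref{eq:key}) involve fewer than
$2^{\#\Gamma}$ functions, each of them bounded. The ordinary SLLN for these functions
gives $\limsup_n \sup_k | V_n^{(k)} - V^{(k)} | \leq \varepsilon$ a.s. It remains to
take $\varepsilon = 1, \frac12, \frac13, \ldots$ $\blacksquare$

\section{The Probabilistic Space} \label{sec:prob}

From now on
$\Xcal = \Pcal^m := \{ x \in [0,1]^m : \sum_\ell x_\ell = 1 \}$ with its Borel sets, and
\begin{equation*}
 \Lcal(x, q) = KL(x, q) := \sum_{\ell:\, x_\ell > 0} x_\ell \log \frac{x_\ell}{q_\ell}
 \in [0, \infty],
\end{equation*}
where the value is $\infty$ if $q_\ell = 0 < x_\ell$ for some $\ell$.

\begin{lemma} \label{lem:round}
For every integer $N \geq 1$ the formula
\begin{equation*}
 \widehat{q}_\ell := \frac{1 + \lfloor N q_\ell \rfloor}
 {\sum_{j=1}^m \left( 1 + \lfloor N q_j \rfloor \right)}, \qquad \ell = 1, \ldots, m,
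\end{equation*}
defines an $(m/N)$-rounding of $\Pcal^m$, with $\#\Gamma \leq (N+1)^m$ and
$KL(x, \widehat{q}\,) \leq \log(N+m)$ for all $x, q \in \Pcal^m$.
\end{lemma}
\textit{Proof:} The vector $\widehat{q} \in \Pcal^m$ is determined by the $m$ integers
$\lfloor N q_\ell \rfloor \in \{0, \ldots, N\}$, which gives the bound on $\#\Gamma$.
The numerator is at least $1$ and at least $N q_\ell$, and the denominator is at most
$N + m$. Hence
\begin{equation*}
 \frac{1}{\widehat{q}_\ell} \leq N + m, \qquad
 \frac{q_\ell}{\widehat{q}_\ell} \leq 1 + \frac{m}{N}.
\end{equation*}
The first inequality and $x_\ell \leq 1$ give $KL(x, \widehat{q}\,) \leq \log(N+m)$.
Condition (\ref{eq:round}) is trivial if $KL(x, q) = \infty$. Otherwise, the second
inequality gives
\begin{equation*}
 KL(x, \widehat{q}\,) - KL(x, q)
 = \sum_{\ell:\, x_\ell > 0} x_\ell \log \frac{q_\ell}{\widehat{q}_\ell}
 \leq \log \left( 1 + \frac{m}{N} \right) \leq \frac{m}{N}. \quad \blacksquare
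\end{equation*}

\begin{thm} \label{th:main}
Let $\mathbb{P}$ be any probability measure on $\Pcal^m$, and let the loss be $KL$
divergence. Then, with probability $1$, the minimal empirical error $V_n^{(k)}$
converges to the minimal actual error $V^{(k)}$ for every $k \geq 1$, and the
convergence is uniform in $k$.
\end{thm}
\textit{Proof:} Lemma~\ref{lem:round} with $N \geq m / \varepsilon$ supplies the
roundings required by Lemma~\ref{lem:finite}. $\blacksquare$

\medskip
\noindent\textbf{Remark 1} \hspace{0.02in} Theorem~2 of \cite{NM10} is the special case
where $k$ is fixed and $\mathbb{P}(T(U)) \to 0$ as $U \to \infty$, with
$T(U) = \{ q : \sup_x KL(x, q) > U \} = \{ q : \min_\ell q_\ell < e^{-U} \}$.
That condition excludes data which have zero coordinates with positive probability,
such as word frequencies.

\medskip
\noindent\textbf{Remark 2} \hspace{0.02in} It matters that (\ref{eq:round}) is
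one-sided. The losses $KL(\cdot, q)$ are not uniformly bounded, so no finite family of
bounded functions approximates them from both sides. One side is enough because a
rounded codebook is itself a codebook: this is what gives the left inequalities in
(\ref{eq:sandwich}). Consequently, we never need to locate the optimal prototypes.

\medskip
The same argument has a finite sample form.
\begin{corollary}
For any $\mathbb{P}$, any $n, k \geq 1$ and $0 < \delta < 1$, with probability at
least $1 - \delta$,
\begin{equation*}
 | V_n^{(k)} - V^{(k)} | \leq \frac{m}{n} +
 \log(n+m) \sqrt{ \frac{mk \log(n+1) + \log(2/\delta)}{2n} }.
\end{equation*}
\end{corollary}
\textit{Proof:} By Hoeffding's inequality \cite{Hoe63}, the average of $n$ i.i.d.\
variables with values in $[0, b]$ differs from its expectation by more than $s > 0$
with probability at most $2 \exp(-2ns^2/b^2)$. Take $N = n$ in Lemma~\ref{lem:round}
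and $b = \log(n+m)$, and add these probabilities over the at most $(n+1)^{mk}$
codebooks in (\ref{eq:key}). $\blacksquare$

\section{Regularized Clustering} \label{sec:reg}

In \cite[Section~5]{NM10} the number of clusters is selected by minimising
$V_n^{(k)} + \lambda k$, where $\lambda > 0$ is a fixed cost per cluster
($\lambda = \alpha \beta / 2$ in the notation used there).

\begin{corollary}
With probability $1$, for all sufficiently large $n$, every minimiser of
$V_n^{(k)} + \lambda k$ over $k \geq 1$ is a minimiser of $V^{(k)} + \lambda k$.
\end{corollary}
\textit{Proof:} The sequence $V^{(k)} + \lambda k$ tends to infinity with $k$. So it
attains its minimum, and all its other values exceed the minimum by at least some
$\gamma > 0$. The assertion holds once
$\sup_k | V_n^{(k)} - V^{(k)} | < \gamma / 2$, and Theorem~\ref{th:main} applies.
$\blacksquare$

\section{Concluding Remarks}

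The $KL$ loss can increase greatly when a small coordinate of a prototype is lowered,
but hardly at all when coordinates are raised slightly and normalised. A minimisation
problem needs only the second fact. Therefore, up to an error $m/N$, clustering in
$\Pcal^m$ is a choice among the subsets of one finite set, which is the same for all
distributions, samples and numbers of clusters.

Like the theorem of \cite{NM10}, Theorem~\ref{th:main} concerns the value of the global
minimum. It makes no claim about convergence of the prototypes themselves, or about the
local minima found by iterative algorithms.

\end{document}
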